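# Almost Linear Time Quantum Solution of Sparse, Polynomially Conditioned Linear Systems after Preprocessing into QRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum linear system algorithms are attractive subroutines for optimization, but reading out a classical solution is inexact, and the condition number $\kappa$ amplifies the error. We show that, for a fixed coefficient matrix, almost all of the resulting cost can be moved into preprocessing. Fix $\gamma>0$, and assume a classical memory that can be read in superposition in polylogarithmic time (QRAM). Any $p\times p$ matrix $M$ can be converted into a table in classical time polynomial in $p$ and $\log\kappa$, with a degree that depends on $\gamma$. Every later system $Mz=\sigma$ is then solved, with the whole vector $z$ written out to relative error $\epsilon$, in time
$$(T_M+p^{1+\gamma})\,2^{O(\sqrt{\log\kappa})}\,\mathrm{polylog}(p/\epsilon).$$
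Here $T_M$ is the cost of multiplying a vector by $M$ and by $M^T$. For sparse matrices with polynomially bounded $\kappa$, the exponent of $p$ is thus arbitrarily close to the optimal value 1. We also prove that a factor $2^{\Omega(\sqrt{\log\kappa})}$ is necessary in large dimension when $M$ is accessed only through classical products and block-encoded resolvents. Consequences are given for linear optimization with a fixed constraint matrix.

## 1 Introduction

The Linear System Problem (LSP) asks for a vector $z$ with $Mz=\sigma$, where $M$ has order $p$. It is the dominant step of Interior Point Methods (IPMs) and of many other algorithms for Linear Optimization (LO). Often one matrix is used with many right-hand sides, so it is factorized once. However, the factors of a sparse matrix are dense in general, and each later solve costs $\Theta(p^2)$ operations.

Spielman and Teng [21] obtained nearly linear time for symmetric diagonally dominant matrices. Kyng and Zhang [14] showed that slightly larger classes are already as hard as the general case. For general sparse systems with polynomial condition number, Peng and Vempala [19] and Nie [16] improved on dense linear algebra. Kelner [11] reached $\tilde O(p\cdot\mathrm{nnz}(M))$ bit operations, where $\mathrm{nnz}$ counts nonzero entries. Over large finite fields, the block Krylov technique of Eberly et al. [5] solves a preprocessed sparse system with $\tilde O(p^{1.5})$ field operations.

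Quantum Linear System Algorithms (QLSAs), introduced by Harrow, Hassidim and Lloyd [9], prepare a state proportional to $z$. Their worst-case query complexity is linear in $\kappa$ [3], although particular right-hand sides admit better bounds [4]. To obtain a vector, a QLSA must be followed by a Quantum Tomography Algorithm (QTA), whose cost is polynomial in the inverse precision.

Mohammadisiahroudi, Fakhimi and Terlaky [15] analyzed this combination inside an IPM. They identified precision and conditioning as its two obstacles, applied Iterative Refinement (IR) to the LO problem, and asked for better quantum algorithms for the LSP itself. Graven and Nannicini [7] later exhibited an obstacle to refinement at the level of the LO problem. At the level of the LSP, Harkness et al. [8] showed that IR makes the dependence on precision polylogarithmic. Their bound is quadratic in $\kappa$, and they report an unpublished improvement to linear dependence. In either form, a sparse system with $\kappa=p^{10}$ is solved much faster by a stored classical inverse.

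This paper removes the polynomial dependence on $\kappa$ for a preprocessed matrix. Our main result, Theorem 4.3, says that with QRAM and polynomial-time preprocessing, solving a system with a polynomially conditioned $M$ costs almost the same as multiplying by $M$. If $M$ has $\tilde O(p)$ nonzero entries, each solve takes time $p^{1+\gamma+o(1)}$ at inverse polynomial precision. No symmetry, sign pattern or separator structure is needed. We know of no earlier published classical or quantum bound of this order for general sparse matrices.

The proof has two parts.

The first part applies an arbitrary stored contraction at low precision. It builds on the recent solution of the unitary synthesis problem by OpenAI [18]. That theorem allows an oracle of size quasipolynomial in the dimension and does not construct it efficiently. The paper [23] makes the oracle classically computable. Eliminating a contracting corner by feedback, and choosing that corner with a moving barrier, are ideas that we take from this line of work. We need a polynomial table with $p^\gamma$ gates, so we prove that version in full.

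Storing $M^{-1}$ in this way does not suffice, because ordinary IR would still require readout precision $1/\kappa$. The second part is a nested refinement scheme that stores a sequence of resolvents of $M$ and needs only precision $2^{-O(\sqrt{\log\kappa})}$.

The preprocessing has a large polynomial degree. We therefore claim no speedup for a single system, or for a complete IPM.

The remaining sections are arranged in the following way. Section 2 fixes the model. Section 3 constructs the inexact quantum product. Section 4 presents the refinement method and proves the main theorem. Section 5 proves the lower bound, Section 6 treats LO problems, and Section 7 compares the results with earlier bounds.

## 2 Quantum Linear Algebra

Norms are Euclidean or spectral, $\log$ has base 2, $M^+$ is the pseudoinverse, and $X^*$ is the conjugate transpose. A contraction is a matrix of norm at most 1. The notation $\tilde O$ hides factors polylogarithmic in the dimension, the inverse precision and the inverse failure probability.

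**Definition 2.1 (LSP with preprocessing).** We are given $\kappa\ge2$ and a real matrix $M$ with at most $p$ rows and columns, whose nonzero singular values lie in $[1/\kappa,1]$. A classical algorithm builds a table from $M$. Afterwards $\sigma$ and $\epsilon$ are revealed, and we must output a classical vector $z$ with $\|z-M^+\sigma\|\le\epsilon\|\sigma\|$.

If $M$ is nonsingular, such a vector has relative error and relative residual at most $\epsilon$. We use the following conventions and standard facts.

(i) *Model of computation.* Time is the total number of classical bit operations, quantum gates and QRAM reads. The QRAM holds classical data and is written classically. As in [8, 15], a read costs polylogarithmic time. Products of $M$ and $M^T$ with a unit vector can be computed classically to error $2^{-b}$ in time $T_M\,\mathrm{poly}(b,\log p)$, where $p\le T_M\le p^2$. For an explicit matrix, $T_M=O(\mathrm{nnz}(M)+p)$.

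(ii) *State preparation.* After $\tilde O(p)$ classical work on a unit vector $v$, the state $|v\rangle$ can be prepared in time $\tilde O(1)$ [12].

(iii) *Block-encodings* [6]. A unitary block-encodes $X$ with normalization $\beta$ if a designated block of it equals $X/\beta$. A contraction $X$ of order $k$ is a block of its unitary dilation
$$\begin{pmatrix}X&(I-XX^*)^{1/2}\\(I-X^*X)^{1/2}&-X^*\end{pmatrix}.$$
Block-encodings of two matrices give one of their sum, and the normalizations add.

(iv) *Oblivious amplitude amplification* [6]. If an isometry is block-encoded with normalization $1/\sin\frac{\pi}{4n+2}$, it can be applied exactly with $2n+1$ uses of the block-encoding or its inverse and $O(n)$ reflections.

## 3 An Inexact Quantum Matrix-Vector Product

Our goal is to approximate $Bv$ in time $\tilde O(p^{1+\gamma})$ at constant precision, for any preprocessed contraction $B$. We first select submatrices of small norm, using the barrier method of Batson, Spielman and Srivastava [2].

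**Lemma 3.1.** Let $Y\in\mathbb C^{n\times k}$ be a contraction with $n\ge k$, and let $J=\lceil n/k\rceil$. In polynomial time one can find

(a) $k$ rows that form a submatrix of squared norm at most $8k/n$;

(b) a partition of the rows into submatrices $Y_1,\dots,Y_J$ of at most $k$ rows, with $\|Y_g\|^2\le c_g$. Here $c_g=8/(J-g)$ for $g<J$ and $c_J=1$, so that $\sum_gc_g=O(\log 2J)$.

*Proof.* Part (a) is trivial if $n<2k$. Otherwise, denote the rows by $y_i^*$, so that $\sum_iy_iy_i^*\preceq I$. We maintain the sum $S$ of $y_iy_i^*$ over the selected rows, and a number $u>\|S\|$ with
$$\phi_u(S):=\operatorname{tr}(uI-S)^{-1}\le n/4 .$$
Initially $S=0$ and $u=4k/n$. Put $u'=u+4/n$, $N=(u'I-S)^{-1}$, and
$$f(y)=\frac{y^*N^2y}{\phi_u(S)-\phi_{u'}(S)}+y^*Ny .$$
If $f(y)<1$, then $S+yy^*\prec u'I$, and the Sherman–Morrison formula gives
$$\phi_{u'}(S+yy^*)=\phi_{u'}(S)+\frac{y^*N^2y}{1-y^*Ny}\le\phi_u(S).$$
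Since $\phi_u(S)-\phi_{u'}(S)\ge(4/n)\operatorname{tr}N^2$, we have $\sum_if(y_i)\le n/2$. More than $n/2$ rows are still unselected, so one of them has $f(y_i)\le n/(n+1)$. After $k$ selections, $u=8k/n$.

For (b), apply (a) repeatedly to the remaining rows. At least $(J-g)k$ of them remain when group $g$ is chosen. ∎

### 3.1 Reducing the order of a unitary

Fix an integer $\ell\ge3$, to be chosen from $\gamma$, and let $H=2^\ell$. Take a prime $K$ between $(H+1)^{2\ell}$ and $2(H+1)^{2\ell}$. Choose $a_1,\dots,a_H\in\mathbb Z_K$ so that

> distinct multisets of at most $\ell$ indices, including the empty one, have distinct sums $\sum a_h$.  (3.1)

Such a choice exists. There are at most $(H+1)^\ell$ multisets, and for random $a_h$ any two of them collide with probability $1/K$.

Let $U$ be a unitary of order $d>64H$, and set
$$s=\lfloor d/64\rfloor,\qquad r=d-s,\qquad k=\lceil s/H\rceil .$$
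Then $r\le127d/128$ and $2k\le d/H$. Apply Lemma 3.1(a) to the last $s$ columns. After a permutation of the rows we have
$$U=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad D\in\mathbb C^{s\times s},\quad\|D\|\le\tfrac12 .$$
Split the last $s$ coordinates into $H$ classes of size at most $k$. For $t\in\mathbb Z_K$, let $Z_t$ be the diagonal matrix equal to $e^{2\pi i\,ta_h/K}$ on class $h$. Define
$$W_t=(I-DZ_t)^{-1}C,\qquad F_t=A+BZ_tW_t,\qquad F=\sum_t|t\rangle\langle t|\otimes F_t .$$
For $x=(x',x'')\in\mathbb C^r\oplus\mathbb C^s$, also define
$$E_0x=\frac1{\sqrt K}\sum_t|t\rangle\otimes\Big(x'+\sum_{j=0}^{\ell-1}C^*Z_t^*(D^*Z_t^*)^jx''\Big).\tag{3.2}$$
Let $E_0'$ be the same map built from $U^*$ and $Z_t^*$ in place of $U$ and $Z_t$.

**Lemma 3.2.** Every $F_t$ is unitary. There are isometries $E,E':\mathbb C^d\to\mathbb C^K\otimes\mathbb C^r$ with
$$FE=E'U,\qquad\|E-E_0\|\le6/H,\qquad\|E'-E_0'\|\le6/H .$$

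*Proof.* Let $P_t=\binom{I}{Z_tW_t}$. Then $UP_t=\binom{F_t}{W_t}$. Since $U$ and $Z_t$ preserve norms, so does $F_t$.

Put $Q_t=\binom{I}{W_tF_t^*}$, so that $UP_t=Q_tF_t$. The lower block of $U^*Q_t=P_tF_t^*$ gives
$$W_tF_t^*=Z_t^*(I-D^*Z_t^*)^{-1}B^* .$$
Thus $Q_t$ is the matrix $P_t$ built from $U^*$ and $Z_t^*$. Define
$$Px=K^{-1/2}\sum_t|t\rangle\otimes P_t^*x,\qquad Qx=K^{-1/2}\sum_t|t\rangle\otimes Q_t^*x .$$
The identity $UP_t=Q_tF_t$ becomes $FP=QU$.

The matrix $G=P^*P$ is the average of $P_tP_t^*$ over $t$. Write $Y=Z_tD$. Then $Z_tW_t=(I-Y)^{-1}Z_tC$, and $CC^*=I-DD^*$ gives
$$(Z_tW_t)(Z_tW_t)^*=(I-Y)^{-1}(I-YY^*)(I-Y^*)^{-1}=I+\sum_{j\ge1}\big(Y^j+Y^{*j}\big).$$
By (3.1), a monomial in the entries of $Z_t$ of degree between 1 and $\ell$ has average zero. Hence the off-diagonal block of $G$ has norm at most $\sum_{j\ge\ell}2^{-j}=2/H$. Its lower diagonal block is within $2\sum_{j>\ell}2^{-j}=2/H$ of $I$, and its upper diagonal block is $I$. Therefore $\|G-I\|\le4/H$.

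Set $E=PG^{-1/2}$ and $E'=Q(Q^*Q)^{-1/2}$. Since $Q^*Q=UGU^*$, we get $FE=E'U$. Moreover, $\|E-P\|=\|I-G^{1/2}\|\le4/H$. The map $E_0$ is the truncation of the Neumann series in $P$, so $\|P-E_0\|\le2/H$. The same argument applies to $E'$. ∎

We now turn this identity into a circuit. An *addressed unitary* is an operator $\sum_\alpha|\alpha\rangle\langle\alpha|\otimes U_\alpha$ in which all $U_\alpha$ have the same order. It acts as the identity on unused addresses and labels. A circuit for it must return its private workspace to zero.

An *elementary step* is a permutation or sign change of polynomially many basis labels, or a unitary whose order is bounded in terms of $\ell$. It may depend on an address. With its description stored in QRAM, and with the inverse stored for a permutation, it takes time $\tilde O(1)$.

**Lemma 3.3.** Each of $E$ and $E'$ can be applied exactly with $O(\ell^{3/2})$ elementary steps and $O(\ell^{3/2})$ controlled calls to an addressed unitary of order $2k$ or its inverse. That unitary has $O(KH^2)$ addresses. The constants are absolute.

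*Proof.* We treat $E$; the proof for $E'$ has conjugate phases. Use the Fourier basis $|\nu\rangle=K^{-1/2}\sum_te^{-2\pi i\,t\nu/K}|t\rangle$, which one elementary step converts to the basis $|t\rangle$.

For each $\nu$, let $L(\nu)$ be the set of indices occurring in the multiset of size at most $\ell$ whose sum is $\nu$. Put $L(\nu)=\emptyset$ if there is no such multiset. By (3.1), $L(\nu)$ is well defined and has at most $\ell$ elements.

Let $Vx=|\nu=0\rangle\otimes x'$. The map $E_0-V$ has norm at most 2 and vanishes on the first $r$ coordinates. In (3.2), the rightmost factor acting on $x''$ is always $Z_t^*$. Therefore $E_0-V$ sends class $h$ only to frequencies $\nu$ with $h\in L(\nu)$.

Split the first $r$ coordinates into further classes of size at most $k$, so that there are at most $130H$ classes altogether. For each $\nu$, choose a probability distribution $\pi_\nu$ on the classes that is at least $1/(2\ell)$ on $L(\nu)$ and at least $1/(260H)$ everywhere. Let $X_{\nu h}$ be the block of $X=E-V$ from class $h$ to frequency $\nu$, and put
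$$Y_h=\sum_\nu\pi_\nu(h)^{-1/2}\,|\nu\rangle\otimes X_{\nu h}.$$
Writing $X=(E_0-V)+(E-E_0)$, we obtain
$$\|Y_h\|\le y:=2\sqrt{2\ell}+\frac6H\sqrt{260H}=O(\sqrt\ell).$$

Pad $Y_h/y$ to $k$ columns and apply Lemma 3.1(b). This splits the rows of $Y_h$ into $O(KH)$ groups $Y_{hg}$, with $\|Y_{hg}\|^2\le y^2c_g$ and $c:=\sum_gc_g=O(\ell^2)$. Consider the following circuit.

1. Rewrite the input label as its class $h$ and its position in the class.
2. Prepare $\sum_g\sqrt{c_g/c}\,|g\rangle$.
3. With address $(h,g)$, apply the dilation of $Y_{hg}/(2y\sqrt{c_g})$, padded to order $k$.
4. Controlled on $h$, rewrite $g$ and the output position as a row label of $Y_h$. This label contains $\nu$.
5. Controlled on $\nu$, undo the preparation of $\sum_h\sqrt{\pi_\nu(h)}\,|h\rangle$.

Steps 2–4 block-encode $Y_h$ with normalization $\beta=2y\sqrt c=O(\ell^{3/2})$. Step 5 cancels the factors $\pi_\nu(h)^{-1/2}$ and sums over $h$. Hence the circuit block-encodes $X$ with normalization $\beta$.

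Elementary steps block-encode $V$ with normalization 1, so $E=V+X$ has normalization $1+\beta$. Enlarge this by at most a constant factor to a value allowed in Section 2(iv), and amplify. ∎

### 3.2 Complexity of the inexact product

**Theorem 3.4.** Fix $\gamma\in(0,1)$. From a unitary $U$ of order $N$ and a precision $\delta$, a deterministic classical algorithm builds a table in time $N^{O_\gamma(1)}\mathrm{polylog}(1/\delta)$. With this table in QRAM, $U$ can be applied to error $\delta$ in time $\tilde O(N^\gamma)$ on polylogarithmically many qubits.

*Proof.* We construct a circuit for addressed unitaries of order $d$ by recursion. If $d\le64H$, one elementary step suffices. Otherwise, apply $E$, then $F$, then the inverse of the circuit for $E'$, and finally undo the row permutation. Since $FE=E'U$, this applies $U$ and clears the workspace.

The operator $F$ is a *single* call to an addressed unitary of order $r$, with $t$ appended to the address. The shape of the circuit depends only on $d$, so it works on superpositions of addresses. By Lemma 3.3, the number $n(d)$ of elementary steps and calls satisfies
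$$n(d)\le n(r)+C_0\ell^{3/2}\big(n(2k)+1\big)$$
for an absolute constant $C_0$. Choose $\ell$ so that
$$(127/128)^\gamma+C_0\ell^{3/2}2^{-\gamma\ell}<1 .$$
As $r\le127d/128$ and $2k\le2^{-\ell}d$, induction gives $n(d)=O_\gamma(d^\gamma)$.

The matrices that occur form a tree of depth $O(\log N)$ with $O(KH^2)=2^{O(\ell^2)}$ children per node. It has $N^{O(\ell^2)}$ nodes, and addresses have $O_\gamma(\log N)$ bits. Each node needs polynomial work, and each level needs polylogarithmically many qubits.

For finite precision, round the matrix at each node to error $\delta'$ and regard the nearest unitary as the target of that node. Round the elementary steps likewise. The total error is $O(n(N)\delta')$, so $\delta'=\delta/\mathrm{poly}(N)$ suffices. Within a node, all inverses and square roots concern polynomially conditioned matrices. The test $f(y)<1$ in Lemma 3.1 can always be met with inverse polynomial margin. Thus polylogarithmic precision is enough. ∎

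**Corollary 3.5.** Let $B$ be a real contraction of order $p$, and let $\eta\in(0,1)$. After preprocessing in time $p^{O_\gamma(1)}\mathrm{polylog}(1/\eta)$, for any $v$ we can compute with high probability a classical vector $u$ with
$$\|u-Bv\|\le\eta\|v\|\tag{3.3}$$
in time $\tilde O(p^{1+\gamma}/\eta^2)$.

*Proof.* Let $\|v\|=1$. The dilation of $B/2$ prepares a state whose first $p$ amplitudes are those of $Bv/2$. Controlled on a qubit in the state $|+\rangle$, prepare either this state or the uniform superposition of the first $p$ labels. Apply a Hadamard gate to the control, and measure the control and the label.

For $i\le p$, the outcome $(\pm,i)$ has probability $\frac14\big((Bv)_i/2\pm p^{-1/2}\big)^2$. On this outcome record the vector $\pm2\sqrt p\,e_i$, and otherwise record zero. The record has mean $Bv$ and squared norm at most $4p$. A circuit error of $\eta/\mathrm{poly}(p)$ moves the mean by at most $\eta/4$.

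An average of $O(p/\eta^2)$ records is within $\eta/4$ of its mean with probability $9/10$. Form logarithmically many such averages, and return one that is within $\eta/2$ of more than half of them. ∎

We call a computation satisfying (3.3) an *$\eta$-product* with $B$.

## 4 Nested Iterative Refinement Method

Assume for now that $M$ is symmetric and $I/\kappa\preceq M\preceq I$. An $\eta$-product with $M^{-1}/\kappa$ approximates $M^{-1}r$ with error $\eta\kappa\|r\|$. That error may lie along the largest eigenvalues of $M$, so one step of ordinary IR may increase the residual unless $\eta<1/\kappa$.

We remove the harmful part of the error by solving a better conditioned system before and after each inexact product. For $\rho\ge2$, put
$$\lambda_j=5\rho^{-j},\qquad M_j=M+\lambda_jI,\qquad R_j=\lambda_jM_j^{-1},\qquad\eta=\frac1{9\rho^2}.$$
The normalized resolvents $R_j$ commute and satisfy $0\preceq R_j\preceq I$. Comparing eigenvalues gives
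$$\|R_{j-1}v\|\le\rho\|R_jv\|\quad\text{for all }v.\tag{4.1}$$

**Algorithm 1: $\mathrm{Refine}_j(r)$**

1. If $j=0$, return $r/\lambda_0$.
2. $z_1\leftarrow\mathrm{Refine}_{j-1}(r)$ and $r_1\leftarrow r-M_jz_1$.
3. Let $u$ be an $\eta$-product of $R_j$ with $r_1$. Set $z_2\leftarrow u/\lambda_j$ and $r_2\leftarrow r_1-M_jz_2$.
4. $z_3\leftarrow\mathrm{Refine}_{j-1}(r_2)$.
5. Return $z_1+z_2+z_3$.

The double recursion has the shape of a multigrid W-cycle and of the binary cascades of Kiełbasiński [13]. Chains of geometrically decreasing shifts are used in spectral sparsification [10].

### 4.1 Convergence of the method

The analysis tracks the following property of the output $z$ of $\mathrm{Refine}_j(r)$:
$$\|r-M_jz\|\le\tfrac12\|R_jr\|.\tag{4.2}$$
The right-hand side contains $R_jr$ rather than $r$. This is what allows a small error in the solution to be turned into a small residual.

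**Lemma 4.1.** If (4.2) holds and $0\le\lambda\le\lambda_j$, then $\|r-(M+\lambda I)z\|\le\frac32\|R_jr\|$.

*Proof.* Let $f=r-M_jz$ and $\theta=1-\lambda/\lambda_j$. Since $\lambda_jz=R_j(r-f)$,
$$r-(M+\lambda I)z=f+\theta\lambda_jz=\theta R_jr+(I-\theta R_j)f .$$
The claim follows from $\|I-\theta R_j\|\le1$. ∎

**Lemma 4.2.** Whatever errors the $\eta$-products make within (3.3), $\mathrm{Refine}_j(r)$ satisfies (4.2). It uses fewer than $2^j$ $\eta$-products and fewer than $2^{j+1}$ products with $M$. Mantissas of $O(\log(2p\rho^{j+1}))$ bits suffice.

*Proof.* We use induction and show that a call performed in exact arithmetic satisfies (4.2) with $1/4$ in place of $1/2$. For $j=0$, the residual is $-Mr/5$, while $\|R_0r\|\ge\frac56\|r\|$.

Let $j\ge1$. Lemma 4.1 at level $j-1$, together with (4.1), gives
$$\|r_1\|\le\tfrac32\rho\|R_jr\| .$$
Write $u=R_jr_1+\xi$. Then $r_2=-M_j\xi/\lambda_j$. This vector may be very long, but $R_jr_2=-\xi$, so
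$$\|R_jr_2\|\le\eta\|r_1\| .$$
The final residual is $r_2-M_jz_3$. Applying Lemma 4.1 and (4.1) again,
$$\|r_2-M_jz_3\|\le\tfrac32\rho\|R_jr_2\|\le\tfrac94\rho^2\eta\|R_jr\|=\tfrac14\|R_jr\| .$$

Now allow an error $\delta\|r\|$ in each of the finitely many vector operations of this call. The same three inequalities show that the true final residual grows by $O(\rho\delta\|r\|)$. Since $\|R_jr\|\ge\lambda_j\|r\|/6$, property (4.2) survives when $\delta$ is a small constant times $\lambda_j/\rho$. All vectors of the call have norm at most $\rho^{O(j+1)}\|r\|$, which gives the stated word length. The operation counts follow from the two recursive calls. ∎

### 4.2 Total time complexity

**Theorem 4.3.** Fix $\gamma\in(0,1)$. In the QRAM model of Section 2, the LSP with preprocessing can be solved as follows. The preprocessing is classical and deterministic, and takes time $p^{O_\gamma(1)}\mathrm{polylog}\,\kappa$. Afterwards, for every $\sigma$ and $\epsilon\in(0,1/2)$, a classical vector $z$ with $\|z-M^+\sigma\|\le\epsilon\|\sigma\|$ is found with probability at least $1-\epsilon$ in time
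$$(T_M+p^{1+\gamma})\;2^{O(\sqrt{\log\kappa})}\;\mathrm{polylog}(p/\epsilon).$$
The algorithm uses $\mathrm{polylog}(p\kappa)$ qubits besides the QRAM.

*Proof.* First let $I/\kappa\preceq M\preceq I$. Take $\rho=2^{\lceil\sqrt{\log\kappa}\rceil}$, and let $q$ be the first index with $\lambda_q\le1/(3\kappa)$. Then $q=O(\sqrt{\log\kappa})$. The preprocessing computes $R_1,\dots,R_q$ and applies Corollary 3.5 to each of them.

Since $\|R_q\|\le1/3$, Lemma 4.1 with $\lambda=0$ shows that the update
$$z\leftarrow z+\mathrm{Refine}_q(\sigma-Mz)$$
halves the residual. Thus $O(\log(\kappa/\epsilon))$ updates suffice, with $z$ and the residual kept to $O(\log(p\kappa/\epsilon))$ bits. By Lemma 4.2 and Corollary 3.5, one update costs
$$2^q\,(T_M+\rho^4p^{1+\gamma})\,\mathrm{polylog}(p\kappa/\epsilon).$$
Both $2^q$ and $\rho^4$ are $2^{O(\sqrt{\log\kappa})}$. Each $\eta$-product uses fresh measurements, so a union bound controls the failure probability even though its inputs are chosen adaptively.

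For general $M$, put $\lambda=\kappa^{-2}$ and $S=M^TM+\lambda I$. The first case applies to $S/2$, with $2\kappa^2$ in place of $\kappa$. The singular value decomposition gives
$$M^+\sigma=\sum_{i\ge0}(\lambda S^{-1})^iS^{-1}M^T\sigma ,$$
and the tail after $n$ terms has norm at most $2^{-n}\kappa\|\sigma\|$. Compute $O(\log(\kappa/\epsilon))$ terms successively, each at precision $(\epsilon/\kappa)^{O(1)}$. The matrix $\lambda S^{-1}$ is a contraction, so earlier errors are not amplified. ∎

**Corollary 4.4.** Fix $\gamma>0$. If $\log\kappa=o(\log^2p)$, and in particular if $\kappa=p^{O(1)}$, then with QRAM and polynomial-time preprocessing each solve takes time
$$(\mathrm{nnz}(M)+p)^{1+\gamma}\,\mathrm{polylog}(1/\epsilon).$$

*Proof.* Apply Theorem 4.3 with a smaller $\gamma$, and note that $2^{O(\sqrt{\log\kappa})}=p^{o(1)}$. ∎

**Remark 4.5.** Writing $z$ takes time $\Omega(p)$, so the exponent 1 cannot be improved. Sparsity enters only through $T_M$. The same bound therefore holds for polynomially conditioned dense matrices with a fast product, such as multilevel Toeplitz matrices with a fixed number of levels. The choice $\ell=O(\gamma^{-1}\log(2/\gamma))$ shows that the preprocessing exponent is $O(\gamma^{-2}\log^2(2/\gamma))$.

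## 5 A Lower Bound for Refinement with Resolvents

We now show that the factor $2^{O(\sqrt{\log\kappa})}$ cannot be made polylogarithmic using only the information that Algorithm 1 uses. Write $R_\lambda(M)=\lambda(M+\lambda I)^{-1}$. In the *resolvent model*, an algorithm knows $\sigma$ and accesses $M$ in two ways.

(i) A *classical product* measures a register holding a rational vector $v$ and returns $Mv$ exactly.

(ii) A *quantum query* applies the dilation of $R_\lambda(M)$, possibly controlled, with $\lambda$ in superposition over any finite set of positive numbers.

All other operations are free and may depend measurably on earlier answers. In this model, Algorithm 1 with the readout of Corollary 3.5 halves the residual using $2^{O(\sqrt{\log\kappa})}$ classical products and $p\,2^{O(\sqrt{\log\kappa})}$ quantum queries.

The hard matrix is a long path whose resolvents are all nearly diagonal. It is built by repeated subdivision, as in the perturbation gadgets of Oliveira and Terhal [17].

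**Lemma 5.1.** Let $g\ge1$, $J=2^g$ and $a=J^{-16}$. There are a symmetric tridiagonal matrix $T$, indexed by $0,\dots,J$ with off-diagonal entries $-a$, and a positive diagonal matrix $\Lambda$, such that
$$\tfrac14a^gI\preceq T\preceq2I,\qquad(T^{-1})_{J0}=a^{1-g},\qquad\sup_{\lambda>0}\|R_\lambda(T)-R_\lambda(\Lambda)\|=O(a\sqrt g).$$

*Proof.* Define quadratic forms $T_i$ in $2^i+1$ variables by $T_0(x)=(x_0-ax_1)^2+x_1^2$ and
$$T_{i+1}(x)=\sum_{k\text{ odd}}(x_k-ax_{k-1}-ax_{k+1})^2+a\,T_i(x_0,x_2,x_4,\dots).$$
The terms $x_{k-1}x_{k+1}$ cancel, so each form is tridiagonal with off-diagonal entries $-a$. Let $T=T_g$. The Schur complement of $T_{i+1}$ on the even coordinates is $aT_i$. Hence $(T^{-1})_{J0}=a^{-g}(T_0^{-1})_{10}=a^{1-g}$.

Unrolling the recursion gives $T=L^T\Lambda L$, with the entries of $\Lambda$ in $[a^g,1]$. The matrix $L-I$ has at most two entries $-a$ in each row and at most $2g$ in each column. Thus $\|L-I\|\le2a\sqrt g$, which proves the eigenvalue bounds. Finally,
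$$R_\lambda(T)=L^{-1}\Big[\lambda\big(\Lambda+\lambda(LL^T)^{-1}\big)^{-1}\Big]L^{-T},$$
and the bracket lies between $(1\mp O(a\sqrt g))R_\lambda(\Lambda)$ in the semidefinite order. ∎

**Theorem 5.2.** Let $\kappa$ be sufficiently large and $p\ge2^{2\sqrt{\log\kappa}}$. Suppose that an algorithm in the resolvent model finds $z$ with $\|\sigma-Mz\|\le\|\sigma\|/2$, with probability at least $2/3$, for all $\sigma$ and all $I/\kappa\preceq M\preceq I$ of order $p$. Then it makes at least $2^{\sqrt{\log\kappa}/5}$ classical products or at least $p\,2^{\sqrt{\log\kappa}/5}$ quantum queries.

*Proof.* The argument combines pointer chasing with an adversary bound [1] in which the input is kept in superposition, as in [22].

**Step 1. The instance.** Take $g=\lfloor\frac14\sqrt{\log(\kappa/8)}\rfloor$ in Lemma 5.1, and let $d=10^4J^3$. Draw independent Haar orthogonal matrices $U_1,\dots,U_J$ of order $d$, and let $G=\operatorname{diag}(I,U_1,U_2U_1,\dots,U_J\cdots U_1)$. A *copy* is the matrix $\frac12G(T\otimes I)G^T$. It is block tridiagonal, with fixed diagonal blocks and subdiagonal blocks $-\frac a2U_k$.

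Its right-hand side is a fixed unit vector $w_0$ in block 0. With $w_k=U_k\cdots U_1w_0$, block $J$ of its solution is $2a^{1-g}w_J$.

Let $M$ be the direct sum of $N=\lfloor p/((J+1)d)\rfloor=\Omega(p/J^4)$ independent copies, padded by an identity block. Then $I/\kappa\preceq M\preceq I$. The matrix $G$ commutes with $\Lambda\otimes I$. By Lemma 5.1 and the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, the query unitary $W$ is within $\tau=O(g^{1/4}J^{-8})$ of a unitary $W^0$ that does not depend on the instance.

Suppose the algorithm beats both bounds. Run it $O(g)$ times on the current residual, keeping a correction only when it halves that residual. With probability at least $1/2$, the result satisfies $\|\sigma-Mz\|\le a\|\sigma\|/100$. For large $\kappa$, this uses fewer than $J$ classical products and at most $pJ$ quantum queries. Add dummy products, and submit the output as the last one, so that there are exactly $J$ classical products.

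**Step 2. Quantum queries learn little about a typical copy.** Defer all measurements, and record the list $\mathbf v=(v^1,\dots,v^t)$ of classical query vectors in a register that is later used only as a control. Regard the state $\psi=(\psi_{\mathbf v})$ as a square integrable, vector-valued function of the random instance.

For a copy $i$, let $v^s_k$ denote block $k$ of $v^s$ in that copy. Let $\mathcal F_{i,\mathbf v}$ be the $\sigma$-field generated by all other copies and by the vectors $U_kv^s_{k-1}$ and $U_k^Tv^s_k$ of copy $i$. It determines all answers received so far. Let $\Pi_i$ be the orthogonal projector that replaces each $\psi_{\mathbf v}$ by $\mathbb E[\psi_{\mathbf v}\mid\mathcal F_{i,\mathbf v}]$, and put
$$\Phi=\sum_i\|(I-\Pi_i)\psi\|^2 .$$

Initially $\Phi=0$. Free operations commute with each $\Pi_i$. A classical product splits $\psi_{\mathbf v}$ by fixed orthogonal projectors and enlarges the $\sigma$-fields, so it does not increase $\Phi$.

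For a quantum query, let $P_i$ project the query register onto copy $i$. Outside the range of $P_i$, the unitary $W$ does not depend on that copy. Hence $[W,\Pi_i]=P_i[W-W^0,\Pi_i]P_i$, and the $i$th term of $\Phi$ changes by at most $2\tau\|P_i\psi\|^2$. Summing over $i$ and over the queries, we have at all times
$$\Phi/N\le2\tau pJ/N=O(g^{1/4}J^{-3}).\tag{5.1}$$

**Step 3. A classical product advances by one block.** Fix a copy $i$, put $U_{J+1}=0$, and define
$$S_k(\mathbf v)=\operatorname{span}\{v^s_{k-1},\,U_k^Tv^s_k:\ s\le t\},\qquad1\le k\le J+1 .$$
Given $\mathcal F_{i,\mathbf v}$, the matrices $U_1,\dots,U_J$ are independent. Each $U_k$ is determined on $S_k(\mathbf v)$, and is a uniformly random isometry from the complement of $S_k(\mathbf v)$ onto the complement of its image.

For a list of length $t$, let $\alpha_t$ be the norm of the projection of $w_t$ onto $S_{t+1}(\mathbf v)$. Let $b_{i,t}=\|\alpha_t\psi\|$. This number does not change between classical products, and $b_{i,0}=0$.

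Consider the next product, which extends $\mathbf v$ to $\mathbf v'$. Let $w_t^\perp$ be the component of $w_t$ orthogonal to $S_{t+1}(\mathbf v)$. Let $\beta\le1$ be the norm of the projection of $U_{t+1}w_t^\perp$ onto $S_{t+2}(\mathbf v')$. Then $\alpha_{t+1}\le\alpha_t+\beta$.

For fixed $\mathbf v'$, condition on $\mathcal F_{i,\mathbf v}$ and on all $U_k$ with $k\ne t+1$. The space $S_{t+2}(\mathbf v')$ is then fixed and has dimension at most $2J$. The vector $U_{t+1}w_t^\perp$ is uniform on a sphere of radius at most 1 in dimension at least $d/2$. Therefore $\mathbb E[\beta^2\mid\mathcal F_{i,\mathbf v}]\le4J/d$.

Split the state just before the product into $\Pi_i\psi$ and $(I-\Pi_i)\psi$. The first part is $\mathcal F_{i,\mathbf v}$-measurable, so the last bound applies to it. On the second part use $\beta\le1$. This gives
$$b_{i,t+1}\le b_{i,t}+2\sqrt{J/d}+\|(I-\Pi_i)\psi\| .$$
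Sum over $t$, average over $i$, and use (5.1):
$$\frac1N\sum_ib_{i,J}\le0.02+O(g^{1/8}J^{-1/2}).\tag{5.2}$$

**Step 4. Contradiction.** When the algorithm succeeds,
$$\|z-M^{-1}\sigma\|\le8a^{-g}\cdot\frac{a\sqrt N}{100}=0.04\cdot2a^{1-g}\sqrt N .$$
In each copy, block $J$ of $z$ belongs to $S_{J+1}$. Hence the average of $1-\alpha_J^2$ over the copies is at most $0.0016$. Success has probability at least $1/2$, and $b_{i,J}\le1$. The left side of (5.2) is therefore at least $0.49$, which is impossible for large $\kappa$. ∎

The theorem concerns resolvent oracles. It is not a lower bound for arbitrary tables.

## 6 The Linear Optimization Problem

Consider the standard form
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
where $A\in\mathbb R^{m\times n}$ has full row rank, $\|A\|\le1$ and $\mathrm{nnz}(A)\ge n$. In parametric optimization, and in the refinement scheme of [15], the matrix $A$ stays fixed while the other data change. Throughout this section, $\gamma>0$ is fixed and QRAM is assumed.

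We use the analysis of the accelerated gradient method with errors by Schmidt, Le Roux and Bach [20, Proposition 2]. Let $f$ be convex with $L$-Lipschitz gradient and minimizer $u^*$, and let the $i$th gradient have error $e_i$. Then
$$f(u_k)-f(u^*)\le\frac{2L}{(k+1)^2}\Big(\|u_0-u^*\|+\frac2L\sum_{i\le k}i\|e_i\|\Big)^2.\tag{6.1}$$

The first consequence concerns the normal equations of an IPM. Their cost depends polynomially on the distance of the scaling from a stored one, but not on the conditioning of $A$.

**Corollary 6.1.** Let $D_0$ be a positive diagonal matrix such that $AD_0$ has condition number $n^{O(1)}$. After polynomial-time preprocessing of $A$ and $D_0$, any system $AD^2A^T\Delta y=\sigma$ with $D$ diagonal, $D_0\preceq D\preceq\chi D_0$ and $\chi=n^{O(1)}$ is solved to inverse polynomial relative error, with high probability, in time $\tilde O(\chi\,\mathrm{nnz}(A)^{1+\gamma})$.

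*Proof.* Let $M_0=AD_0^2A^T$. In the inner product defined by $M_0$, the function $\frac12y^TAD^2A^Ty-\sigma^Ty$ is 1-strongly convex and has a $\chi^2$-Lipschitz gradient. A gradient requires sparse products and one solve with $M_0$, which Theorem 4.3 provides at inverse polynomial precision. By (6.1), $O(\chi)$ steps halve the distance to the solution. Restart $O(\log n)$ times. ∎

The second consequence solves (P) to moderate precision. Feasibility is measured by the distance to the affine space, a measure that does not depend on how the equations are written. A residual bound alone controls this distance only up to the condition number of $A$.

**Corollary 6.2.** Let $A$ have condition number $n^{O(1)}$. After polynomial-time preprocessing of $A$, suppose we are given $b$, $c$, numbers $\zeta,\epsilon\in(0,1/2)$, and a bound $R\ge\|x^*\|$ for some optimal solution $x^*$. With high probability, in time $\mathrm{nnz}(A)^{1+\gamma}\zeta^{-1}\mathrm{polylog}(n/(\zeta\epsilon))$, we can find $x$ with
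$$\operatorname{dist}(x,\{x':Ax'=b\})\le\epsilon R,\qquad\|\min(x,0)\|\le\zeta R,\qquad c^Tx\le c^Tx^*+\zeta R\|c\| .$$

*Proof.* Scale $c$ so that $\|c\|\in\{0,1\}$, and put $x(u)=A^+b+(I-A^+A)u$. For $\theta\in[-R,R]$, let
$$f_\theta(u)=\tfrac12\|\min(x(u),0)\|^2+\tfrac12\max\{c^Tx(u)-\theta,0\}^2 .$$
This function is convex with 2-Lipschitz gradient. Its value and gradient need $O(1)$ applications of Theorem 4.3.

If $\theta\ge c^Tx^*$, then $f_\theta(x^*)=0$. Start from $u_0=0$ and take $k=O(1/\zeta)$ steps with gradient errors at most $R/k^2$. By (6.1), the final value is at most $\zeta^2R^2/64$. Use a test that accepts $\theta$ whenever the final value is this small, and never accepts a value above $\zeta^2R^2/32$. Every rejected $\theta$ is then smaller than $c^Tx^*$.

Bisection yields an accepted $\theta\le c^Tx^*+\zeta R/4$. For the corresponding $u$, both $\|\min(x(u),0)\|$ and $c^Tx(u)-\theta$ are at most $\zeta R/4$. Output $x(u)$ to error $\min\{\epsilon,\zeta/4\}R$. ∎

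## 7 Conclusion

With QRAM and polynomial-time preprocessing, a polynomially conditioned linear system can be solved to high precision in almost the time needed to check its solution. Table 1 compares the bounds for a general matrix with $\tilde O(p)$ nonzero entries.

**Table 1.** Time per right-hand side, omitting polylogarithmic factors.

| Algorithm | Complexity | Comment |
|---|---|---|
| Stored inverse or factorization | $p^2$ | Classical, after preprocessing |
| Conjugate Gradient on the normal equations | $p\kappa$ | Classical, no preprocessing |
| Kelner [11] | $p^2$ | Classical, no preprocessing |
| QLSA with QTA, as stated in [15] | $p\kappa/\epsilon$ | QRAM, after loading $M$ |
| QLSA with QTA and IR [8] | $\lVert M\rVert_F\,p\kappa^2$ | QRAM, after loading $M$ |
| Theorem 4.3 | $p^{1+\gamma}2^{O(\sqrt{\log\kappa})}$ | QRAM, after $p^{O_\gamma(1)}$ preprocessing |

The dependence on $p$ is optimal up to the arbitrary constant $\gamma$. Within the resolvent model, the dependence on $\kappa$ is optimal up to the constant in the exponent. In that model, therefore, no combination of quantum solvers, tomography and refinement has cost polylogarithmic in $\kappa$ and linear in $p$ while using only polylogarithmically many classical products.

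The result is asymptotic. It relies on polylogarithmic access to a very large table, and we report no numerical experiments. We also do not prove that classical algorithms with preprocessing cannot match it.

Two questions remain. One is whether the table can be built or updated fast enough to follow the changing scaling of an IPM. The other is whether tables that hold more than resolvents allow almost linear time with polylogarithmic dependence on $\kappa$.
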